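\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\usepackage{enumerate}
\usepackage{geometry}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\bX}{\bar{X}}
\newcommand{\be}{\bar{e}}

\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\title{A sharp sample size threshold for the coordinatewise minimizers of $\ell_q$ regularization in high-dimensional linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many samples are needed before the $\ell_q$ regularization problem $(0<q<1)$ has no coordinatewise minimizer other than its global minimizer. The answer grows with the signal-to-noise ratio (SNR). Take an $m\times n$ standard Gaussian design, a parameter with $s=n^{o(1)}$ nonzero entries of equal magnitude, and the thresholding level $K\sigma\sqrt{2\log(n/m)/m}$ with $K$ a large constant. In the range $s\log n\ll m\le n^{1-c}$, we prove a sharp transition at
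\[
m=2s\,({\rm SNR}/K^2)^{1-q}\log(n/m).
\]
Above it, the global minimizer is the only coordinatewise minimizer. Below it, the global minimizer still selects the true model, but another coordinatewise minimizer selects none of the true variables. We also locate the transition for the fixed points of the proximal gradient algorithm and, up to a constant factor, for unequal magnitudes. For deterministic designs, we prove an oracle inequality and an $\ell_2$ recovery bound for every local minimizer with bounded residual correlations, under a $q$-restricted eigenvalue condition whose cone constant has the optimal order. The minimizers are not assumed to be sparse or to lie in a given ball or level set.
\end{abstract}

\section{Introduction}

\noindent Consider the linear regression model
\begin{equation}\label{model}
y=X\beta^*+e,
\end{equation}
in which $X\in\R^{m\times n}$ is the design matrix, $e\sim\mathscr{N}(0,\sigma^2\mathbb{I}_m)$ is independent of $X$, and the unknown parameter $\beta^*$ has $s\ge1$ nonzero entries. When $s\ll m\ll n$, a widely used estimator of $\beta^*$ is given by the $\ell_q$ regularization problem
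\begin{equation*}
(\text{RP}_{q,\lambda})\qquad \min\ F(\beta):=\frac{1}{2m}\|y-X\beta\|_2^2+\lambda\|\beta\|_q^q .
\end{equation*}
We fix $0<q<1$ and measure $\lambda>0$ on the scale of the coefficients. Put
\begin{equation}\label{def-h}
p:=\frac{2-2q}{2-q},\qquad \kappa:=\frac{(2-q)^{2-q}}{(2-2q)^{1-q}},\qquad h:=(\kappa\lambda)^{\frac1{2-q}}.
\end{equation}
If $X^\top X=m\mathbb{I}_n$, then $(\text{RP}_{q,\lambda})$ discards the least squares coefficients of magnitude below $h$ and retains those above $h$. We therefore call $h$ the thresholding level.

\subsection{Global Minimizers}

\noindent Li, Hu, Li, Yang and Jiang \cite{LHLYJ}, extending \cite{Hu}, studied the global minimizer of $(\text{RP}_{q,\lambda})$ under the $q$-restricted eigenvalue condition $q$-REC$(s,t,a)$. They obtained an oracle inequality and an $\ell_2$ recovery bound of order $h^2s$. They also showed that the $q$-REC becomes weaker as $q$ decreases, and that well-conditioned Gaussian designs satisfy it once $m$ exceeds a multiple of $s\log n$. The general theory of Zhang and Zhang \cite{ZZ} allows $h$ to be of order $\sigma\sqrt{\log n/m}$. In the $q$-REC and in this sample size, the magnitudes of the entries of $\beta^*$ play no role.

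These results favour a small $q$, but the experiments in \cite{LHLYJ} do not always agree. With $n=1024$ and $m=355$, the proximal gradient algorithm found $93\%$ of the true variables for $q=2/3$ and only $51\%$ for $q=1/2$; see \cite[Table 1]{LHLYJ}. This suggests looking at all the points at which such an algorithm can stop.

\subsection{Local Minimizers}

\noindent For weakly convex penalties such as SCAD and MCP, Loh and Wainwright \cite{LW15,LW17} proved that all stationary points inside a suitable $\ell_1$ ball are accurate, and gave conditions for uniqueness. Other results cover local solutions that are sparse or nearly global \cite{PZ,ZZ}, that lie in the level set of the true parameter \cite{LYLY}, or that are constructed near it \cite{Hu}. For least squares with a cardinality constraint, Gamarnik and Zadik \cite{GZ} showed that local search succeeds with a multiple of $s\log n$ samples when the signal is strong enough. For the $\ell_q$ penalty, Zheng et al. \cite{ZMWWL} found that the state evolution of a message passing algorithm can have several stable fixed points.

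The $\ell_q$ penalty is not weakly convex, and the oracle property of its general local minimizers was left open in \cite[Remark 5(i)]{LHLYJ}. Some restriction is needed, because $\beta=0$ is always a local minimizer \cite{ZZ}. A natural one, which can be checked from the data, is that no change of a single coordinate decreases $F$. Such coordinatewise minimizers are the fixed points of coordinate descent \cite{MS}. Our question is the following.
\begin{quote}
\emph{How many samples are needed before every coordinatewise minimizer of $({\rm RP}_{q,\lambda})$ is the global minimizer?}
\end{quote}

\subsection{Contributions of This Paper}

\noindent Our main result answers this question for the standard Gaussian design. Suppose that the nonzero entries of $\beta^*$ have a common magnitude $\mu\gg h$, that $h$ dominates the noise, and that $\log s=o(\log(n/m))$. Then the transition is sharp and occurs at
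\begin{equation}\label{intro-thr}
m=2s\left(\frac{\mu}{h}\right)^{p}\log\frac nm;
\end{equation}
see Theorem \ref{thm-flat}. When $h$ is proportional to the noise level, this sample size has order $s\,{\rm SNR}^{1-q}\log n$, where ${\rm SNR}:=\|\beta^*\|_2^2/\sigma^2$; see Corollary \ref{cor-snr}. Thus a stronger signal requires \emph{more} samples, and so does a smaller $q$. Theorem \ref{thm-flat} also covers the fixed points of the proximal gradient algorithm, and determines how many true variables a spurious point must miss. For unequal magnitudes, Theorem \ref{thm-general} locates the transition up to a constant factor in terms of the weak $\ell_p$ quasi-norm of $\beta^*/h$. We know of no earlier result that gives either side of this transition.

Our second contribution concerns the question in \cite[Remark 5(i)]{LHLYJ}. Theorem \ref{thm-det} gives the oracle inequality and the $\ell_2$ recovery bound for every local minimizer whose residual correlations are bounded. Besides column normalization, the design is only assumed to satisfy the $q$-REC$(s,t,a)$. For coordinatewise minimizers and strong signals, the cone constant $a$ has order $(\|\beta^*\|_\infty/h)^{1-q}$, and this order cannot be lowered; see Remark \ref{rmk-final}(ii).

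Both contributions start from the homogeneity of the penalty, which makes $\|\beta\|_q^q$ appear in the first-order condition. The constant in \eqref{intro-thr} comes from matching upper and lower bounds on the $\ell_q$ cost of reproducing a response with irrelevant columns.

Section 2 introduces the stationarity conditions, and section 3 treats deterministic designs. Section 4 proves the two bounds on Gaussian matrices, and section 5 derives the threshold.

We use the following notation. Let $J:={\rm supp}(\beta^*)$. For an index set $T$, the vector $\beta_T$ agrees with $\beta$ on $T$ and vanishes on the complement $T^c$. We assume that $n\ge3$ and that $X$ has no zero column, and write
\[
\bX:=\frac{X}{\sqrt m},\qquad \bar y:=\frac{y}{\sqrt m},\qquad \be:=\frac{e}{\sqrt m},\qquad g(\beta):=\bX^\top(\bar y-\bX\beta).
\]
The $j$-th column of $\bX$ is $\bX_j$. Whenever a point $\beta$ is under consideration, we abbreviate $g:=g(\beta)$ and
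\begin{equation}\label{QPY}
\delta:=\beta-\beta^*,\qquad Q:=\|\bX\delta\|_2,\qquad P:=\lambda q\|\delta_{J^c}\|_q^q,\qquad Y:=\|\delta_J\|_2 .
\end{equation}
The letters $c_q,C_q$ denote positive constants that depend only on $q$ and may change from line to line.

\section{Stationarity Conditions}

\noindent In this section, we define the points to be studied and derive the identity on which the later arguments rest. We first record some consequences of \eqref{def-h}:
\begin{equation}\label{const}
2-p=\frac2{2-q},\qquad \frac1\kappa=p^{1-q}\left(1-\frac p2\right)\le1,\qquad h=\min_{x>0}\left(\frac x2+\lambda x^{q-1}\right).
\end{equation}
The minimum is attained at $x=ph=(2\lambda(1-q))^{1/(2-q)}$. Since $\lambda\le h^{2-q}$, H\"older's inequality gives
\begin{equation}\label{head}
\lambda\|\delta_J\|_q^q\le(\sqrt s\,h)^{2-q}\,Y^q .
\end{equation}
The terminology below is adapted from Beck and Eldar \cite{BE}.

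\begin{Definition}
{\rm (i)} A point $\beta$ is critical if $g_j\beta_j=\lambda q|\beta_j|^q$ for every $j$.

{\rm (ii)} Let $L\ge0$ and $L_j:=\max\{L,\|\bX_j\|_2^2\}$. A point $\beta$ is $L$-stationary if, for every $j$,
\begin{equation}\label{stat}
\beta_j\in\operatorname*{arg\,min}_{x\in\R}\left\{\frac{L_j}2(x-\beta_j)^2-g_j(x-\beta_j)+\lambda|x|^q\right\}.
\end{equation}
\end{Definition}

\begin{Remark}\label{rmk-alg}
{\rm (i)} Every local minimizer is critical. The $0$-stationary points are exactly the coordinatewise minimizers, and the set of $L$-stationary points grows with $L$. Hence a global minimizer is $L$-stationary for every $L$.

{\rm (ii)} If $L$ exceeds the squared spectral norm of $\bX$, the $L$-stationary points are the fixed points of the proximal gradient algorithm with stepsize $1/L$. For its cyclic coordinate version, $L>\max_j\|\bX_j\|_2^2$ suffices. In both cases each step decreases the coercive function $F$ by at least a fixed multiple of the squared step length. The steps therefore tend to zero, and by continuity every cluster point satisfies \eqref{stat}. So if there is only one $L$-stationary point, these algorithms converge to the global minimizer from every initial point.
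\end{Remark}

The next lemma collects known properties of the scalar problem; compare \cite{CXY,MS,ZZ}.

\begin{Lemma}\label{lem-scalar}
If \eqref{stat} holds for an index $j$, then $g_j\beta_j=\lambda q|\beta_j|^q$, $|g_j|\le L_j^{p/2}h$, and either $\beta_j=0$ or $|\beta_j|\ge L_j^{-1/(2-q)}ph$. Conversely, \eqref{stat} holds if $\beta_j=0$ and $|g_j|\le L_j^{p/2}h$.
\end{Lemma}
\begin{proof}
The equality is trivial if $\beta_j=0$ and is the first-order condition otherwise. By the subadditivity of $|\cdot|^q$, \eqref{stat} implies that $g_jd\le L_jd^2/2+\lambda|d|^q$ for all $d\in\R$, and the two statements are equivalent when $\beta_j=0$. By \eqref{const} and a rescaling, the latter statement means $|g_j|\le L_j^{p/2}h$. Finally, comparison with $x=0$ gives $\lambda(1-q)|\beta_j|^q\le L_j\beta_j^2/2$.
\end{proof}

The following identity replaces the comparison of objective values that is used for global minimizers.

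\begin{Lemma}\label{lem-id}
Let $\beta$ be critical. Then
\begin{equation}\label{identity}
Q^2+P=\langle\be,\bX\delta\rangle-\sum_{j\in J}g_j\delta_j .
\end{equation}
Moreover, for $j\in J$ and $0<\epsilon<1$,
\begin{align}
-g_j\delta_j&\le|g_j|\min\{|\delta_j|,|\beta_j^*|\},\label{term-a}\\
|g_j\delta_j|&\le\epsilon^{q-1}\lambda|\delta_j|^q&&\text{if }|\delta_j|\le(1-\epsilon)|\beta^*_j|,\label{term-b}\\
|g_j\delta_j|&\le3\lambda|\delta_j|^q+|g_j||\beta_j^*|&&\text{if }|\delta_j|\ge|\beta^*_j|/2.\label{term-c}
\end{align}
\end{Lemma}
\begin{proof}
We have $\langle g,\delta\rangle=\langle\be,\bX\delta\rangle-Q^2$, and $g_j\delta_j=\lambda q|\delta_j|^q$ for $j\notin J$. This proves \eqref{identity}. For $j\in J$, write $g_j\delta_j=\lambda q|\beta_j|^q-g_j\beta_j^*$. This gives \eqref{term-a}, and it gives \eqref{term-c} because $|\beta_j|\le3|\delta_j|$ in that case. In the case of \eqref{term-b}, we have $|\beta_j|\ge\epsilon|\beta_j^*|\ge\epsilon|\delta_j|$ and $|g_j|=\lambda q|\beta_j|^{q-1}$.
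\end{proof}

\section{Recovery Bounds for Deterministic Design}

\noindent We now bound the error of critical points for a fixed design. For integers $s\le t\le n-s$ and $a>0$, the $q$-restricted eigenvalue modulus of \cite{LHLYJ} is
\[
\phi_q(s,t,a,X):=\min\left\{\frac{\|X\delta\|_2}{\|\delta_{T\cup T(\delta;t)}\|_2}:\ \delta\ne0,\ |T|\le s,\ \|\delta_{T^c}\|_q^q\le a\|\delta_T\|_q^q\right\},
\]
where $T(\delta;t)$ indexes the $t$ entries of $\delta$ of largest magnitude outside $T$. The $q$-REC$(s,t,a)$ says that this modulus is positive. In the rest of the paper we assume that
\begin{equation}\label{h-cond}
h\ge\frac{12}{q\sqrt{1-q}}\,\sigma\sqrt{\frac{\log n}m};
\end{equation}
the numerical factor has not been optimized. Let $\Pi_T$ be the orthogonal projection onto the span of the columns indexed by $T$, and define the event
\[
\mathscr{A}:=\left\{\|\Pi_T\be\|_2^2\le9\sigma^2|T|\frac{\log n}m\ \text{ for all }T\subseteq\{1,\dots,n\}\right\}.
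\]
The next lemma is the null consistency property of \cite{ZZ}, for which we include a short proof.

\begin{Lemma}\label{lem-noise}
We have $\mathbb{P}(\mathscr{A})\ge1-2/n$. If $\max_j\|\bX_j\|_2\le2$, then under $\mathscr{A}$,
\begin{equation}\label{noise}
\langle\be,\bX v\rangle\le\frac14\|\bX v\|_2^2+\frac{\lambda q}2\|v\|_q^q\qquad\text{for all }v\in\R^n.
\end{equation}
\end{Lemma}
\begin{proof}
For $|T|=k$, Gaussian concentration shows that $\|\Pi_Te\|_2$ exceeds $\sigma\sqrt k(1+2\sqrt{\log n})$ with probability at most $n^{-2k}$. The first claim follows from $\sum_{k\ge1}\binom nkn^{-2k}\le2/n$.

Let $b$ be a global minimizer of $G(v):=\frac12\|\frac2q\be-\bX v\|_2^2+\lambda\|v\|_q^q$, and let $T$ be its support. Lemma \ref{lem-scalar}, applied to this problem, shows that for $j\in T$,
\[
\lambda|b_j|^q\ge\frac{\lambda(ph)^q}4=\frac p4\left(1-\frac p2\right)h^2\ge\frac{1-q}8h^2 .
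\]
Hence $G(b)-G(0)\ge\frac{1-q}8h^2|T|-\frac2{q^2}\|\Pi_T\be\|_2^2\ge0$ by \eqref{h-cond}. Thus $G(v)\ge G(0)$ for all $v$, which implies \eqref{noise}.
\end{proof}

It was shown in \cite[Proposition 4]{LHLYJ} that the error of a global minimizer lies in an $\ell_q$ cone. The same is true of critical points, with a cone that widens as the signal grows. For $H\ge h$, put
\begin{equation}\label{def-a}
a:=1+\frac{2H\|\beta^*\|_\infty^{1-q}}{\lambda q}.
\end{equation}

\begin{Proposition}\label{prop-cone}
Suppose that $\max_j\|\bX_j\|_2\le2$. Under $\mathscr{A}$, every critical point with $\|g\|_\infty\le H$ satisfies
\begin{equation}\label{basic}
\frac34Q^2+\frac12P\le\frac{\lambda q}2\|\delta_J\|_q^q+H\sum_{j\in J}\min\{|\delta_j|,|\beta_j^*|\},
\end{equation}
and consequently $\|\delta_{J^c}\|_q^q\le a\|\delta_J\|_q^q$.
\end{Proposition}
\begin{proof}
Insert \eqref{term-a} and \eqref{noise} into \eqref{identity} to obtain \eqref{basic}. Then use $\min\{|\delta_j|,|\beta_j^*|\}\le\|\beta^*\|_\infty^{1-q}|\delta_j|^q$.
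\end{proof}

This leads to the main result of the section.

\begin{Theorem}\label{thm-det}
Let $H\ge h$, let $a$ be given by \eqref{def-a}, and let $t\ge a^{2/(2-q)}s$. Suppose that $\max_j\|\bX_j\|_2\le2$ and that $X$ satisfies the $q$-{\rm REC}$(s,t,a)$, and write $\phi:=\phi_q(s,t,a,X)/\sqrt m$. Then, with probability at least $1-2/n$, every critical point $\beta$ with $\|g(\beta)\|_\infty\le H$ satisfies
\begin{equation}\label{det-bounds}
\frac1m\|X\beta-X\beta^*\|_2^2+\lambda q\|\beta_{J^c}\|_q^q\le\frac{9H^2s}{\phi^2},\qquad
\|\beta-\beta^*\|_2^2\le\frac{18H^2s}{\phi^4}.
\end{equation}
With $H=2h$, this covers all coordinatewise minimizers.
\end{Theorem}
\begin{proof}
Work under $\mathscr{A}$ and put $J_*:=J\cup J(\delta;t)$. Proposition \ref{prop-cone} gives $\|\delta_{J_*}\|_2\le Q/\phi$. Since $\lambda|x|^q\le h^2+h|x|$, the right-hand side of \eqref{basic} is at most
\[
\frac12H^2s+\frac32H\sqrt s\,\frac Q\phi\le\frac12H^2s+\frac14Q^2+\frac{9H^2s}{4\phi^2}.
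\]
As $\phi\le2$, the first bound follows. Every entry of $\delta$ outside $J_*$ has magnitude at most $t^{-1/q}\|\delta_{J^c}\|_q$, and so
\[
\|\delta_{J_*^c}\|_2^2\le t^{1-\frac2q}\|\delta_{J^c}\|_q^2\le a^{\frac2q}\left(\frac st\right)^{\frac2q-1}\|\delta_J\|_2^2\le\|\delta_J\|_2^2 .
\]
Thus $\|\delta\|_2^2\le2Q^2/\phi^2$, which gives the second bound. The last assertion follows from Lemma \ref{lem-scalar}.
\end{proof}

Applying the theorem conditionally on $X$, we obtain a result for correlated Gaussian designs.

\begin{Corollary}\label{cor-corr}
Let the rows of $X$ be i.i.d. $\mathscr{N}(0,\Sigma)$, where $\Sigma$ has unit diagonal and smallest eigenvalue at least $\gamma>0$. If
\[
C_q\gamma^{-1}s\max\{1,\|\beta^*\|_\infty/h\}^p\log n\le m\le n,
\]
then, with probability at least $1-2/n-2\exp(-c_qm)$, every coordinatewise minimizer satisfies $\|\beta-\beta^*\|_2^2\le1152\,\gamma^{-2}h^2s$.
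\end{Corollary}
\begin{proof}
Take $H=2h$ and $t=\lceil a^{2/(2-q)}s\rceil$, so that $t\le C_qs\max\{1,\|\beta^*\|_\infty/h\}^p$. By \cite[Lemma 11(i)]{LHLYJ}, there are universal constants $c_1,c_2$ such that $\phi\ge\sqrt\gamma/2$ with probability at least $1-\exp(-c_2m)$ whenever
\[
m>c_1\gamma^{-1}\left(\sqrt{s+t}+a\sqrt s\,(as/t)^{\frac1q-1}\right)^2\log n .
\]
For our $t$, the squared factor is at most $6t$. Also, $\max_j\|\bX_j\|_2\le2$ with probability at least $1-n\exp(-m/2)$. Theorem \ref{thm-det} now applies.
\end{proof}

\begin{Remark}
{\rm (i)} With equality in \eqref{h-cond}, Corollary \ref{cor-corr} gives the usual rate $\sigma^2s\log n/m$ for all coordinatewise minimizers at once. The hypothesis on $\|g\|_\infty$ in Theorem \ref{thm-det} cannot be dropped, as the local minimizer $\beta=0$ shows.

{\rm (ii)} In \cite{LW15}, the concavity of the penalty must be small relative to the curvature of the loss, and the stationary points are confined to an $\ell_1$ ball. Neither restriction appears here. The term $P$ in \eqref{identity} takes over the role of the side constraint. It comes from $x\,(|x|^q)'=q|x|^q$, whereas the analogous expression for {\rm SCAD} or {\rm MCP} vanishes for large $x$.
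\end{Remark}

\section{Sharp Null Space and Quotient Properties}

\noindent From now on, $X$ has i.i.d. $\mathscr{N}(0,1)$ entries. All parameters except $q$ may depend on $n$, and
\begin{equation}\label{regime}
\frac nm\to\infty,\qquad \frac{s\log n}m\to0 .
\end{equation}
We write w.h.p. for ``with probability tending to one'', and set
\[
N:=\frac m{2\log(n/m)} .
\]
Note that $s=o(N)$ and $N=o(m)$. Our aim in this section is to show that reproducing a unit vector in the span of the true columns by the remaining columns of $\bX$ costs $(1+o(1))\frac\kappa qN^{1-q/2}$ in $\|\cdot\|_q^q$.

For a fixed $\eta\in(0,1/4)$, let $B:=\lceil\eta N\rceil$. Then
\begin{equation}\label{entropy}
\log\binom nB\le(1+o(1))\frac{\eta m}2 .
\end{equation}
Given $\delta\in\R^n$, split $J^c$ into blocks $T_1,T_2,\dots$ of size $B$ (the last may be smaller) in decreasing order of $|\delta_j|$. Put $T_0:=J$ and $b_i:=\|\delta_{T_i}\|_2$. Then $b_1\ge b_2\ge\cdots$, and $b_i^q\le B^{q/2-1}\|\delta_{T_{i-1}}\|_q^q$ for $i\ge2$. Hence
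\begin{equation}\label{shell}
\sum_{i\ge2}b_i^q\le D^q,\qquad\text{where }D:=(\eta N)^{\frac12-\frac1q}\|\delta_{J^c}\|_q .
\end{equation}
We begin with two standard estimates, in the manner of \cite{CRT}.

\begin{Lemma}\label{lem-rip}
For each fixed $\eta$, w.h.p.,
\begin{equation}\label{rip}
\big|\|\bX v\|_2-\|v\|_2\big|\le2\sqrt\eta\,\|v\|_2\qquad\text{whenever }\|v_{J^c}\|_0\le B .
\end{equation}
Moreover, w.h.p.,
\begin{equation}\label{crude}
\|\delta\|_2\le\frac32\|\bX\delta\|_2+C_qN^{\frac12-\frac1q}\|\delta_{J^c}\|_q\qquad\text{for all }\delta\in\R^n .
\end{equation}
\end{Lemma}
\begin{proof}
For $k\le m$ fixed columns of $\bX$, all singular values are within $\sqrt{k/m}+x$ of $1$ with probability at least $1-2\exp(-mx^2/2)$; see \cite[Theorem II.13]{DS}. Take $k=s+B=o(m)$ and $x=\frac32\sqrt\eta$, and use \eqref{entropy}, to obtain \eqref{rip}. Now take $\eta=1/36$. Since $\sum_{i\ge2}b_i\le D$ by \eqref{shell}, we get
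\[
\|\delta\|_2\le\|\delta_{T_0\cup T_1}\|_2+D\le\frac32\left(\|\bX\delta\|_2+\frac43D\right)+D,
\]
which is \eqref{crude}.
\end{proof}

The next lemma limits the progress made by one block of norm $b$ whose correlation with the current residual is $\alpha$.

\begin{Lemma}\label{lem-step}
Let $\epsilon>0$ and let $\eta$ be small enough in terms of $\epsilon$ and $q$. If $\rho,\rho',b\ge0$ and $\alpha\in\R$ satisfy $\rho'^2\ge\rho^2-2\alpha b\rho+(1-2\sqrt\eta)^2b^2$, then
\begin{equation}\label{step}
\rho^q-\rho'^q\le(1+\epsilon)\frac q\kappa\,\eta^{1-\frac q2}\,b^q\left(\frac q2+\left(1-\frac q2\right)\frac{\alpha^2}\eta\right).
\end{equation}
\end{Lemma}
\begin{proof}
We may assume that $\rho'<\rho$, so that $\rho,b,\alpha>0$. Put $\nu:=(1-2\sqrt\eta)^2$, $z:=b/\rho$ and $x:=1-\rho'^2/\rho^2\in(0,1]$. Then $x\le2\alpha z-\nu z^2\le\alpha^2/\nu$. The function $\alpha z^{1-q}-\frac\nu2z^{2-q}$ is largest at $z=p\alpha/\nu$, and so \eqref{const} gives
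\[
\rho^qx\le\frac2\kappa\,\nu^{q-1}b^q\alpha^{2-q}.
\]
The left-hand side of \eqref{step} equals $\rho^q(1-(1-x)^{q/2})$.

If $\alpha\le\eta^{1/4}$, then $x\le\sqrt\eta/\nu$. For small $\eta$, the left-hand side is then at most $(1+\epsilon)\frac q\kappa b^q\alpha^{2-q}$, and \eqref{step} follows from $w^{1-q/2}\le\frac q2+(1-\frac q2)w$ with $w=\alpha^2/\eta$.

If $\alpha>\eta^{1/4}$, we use $1-(1-x)^{q/2}\le x$ to bound the left-hand side by $\frac2\kappa\nu^{q-1}\eta^{-q/4}b^q\alpha^2$. For small $\eta$, this is less than $\frac q\kappa(1-\frac q2)\eta^{-q/2}b^q\alpha^2$.
\end{proof}

We can now prove the lower bound on the cost, which is a robust null space property with the best constant. The proof takes a union bound over every initial segment of blocks, a device familiar from the generalized random energy model \cite{Derrida}.

\begin{Proposition}\label{prop-lower}
For each fixed $\epsilon>0$, w.h.p.,
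\begin{equation}\label{lower}
(1-\epsilon)\|\delta_J\|_2^q\le\|\bX\delta\|_2^q+\frac q\kappa N^{\frac q2-1}\|\delta_{J^c}\|_q^q\qquad\text{for all }\delta\in\R^n .
\end{equation}
\end{Proposition}
\begin{proof}
Fix $\epsilon_1\in(0,1)$, a number $\eta$ for which Lemma \ref{lem-step} holds with $\epsilon_1$, an integer $d\ge1$ and $\xi\in(0,1)$. For $T=J$ and for every $T\subseteq J^c$ of size $B$, fix a $\xi$-net of the unit sphere of $\R^T$ with at most $(3/\xi)^{|T|}$ points. A \emph{chain of length $l$} consists of disjoint sets $T_0=J,T_1,\dots,T_l$ of this kind, net vectors $v_i$ on $T_i$, and numbers $\hat b_i\in\xi\mathbb{Z}\cap[0,1]$ for $0\le i\le l$. By \eqref{entropy} and $s+B=o(m)$, there are at most $\exp((1+o(1))l\eta m/2)$ such chains for $1\le l\le d$.

For a chain, define
\[
r_i:=\sum_{k=0}^i\hat b_k\bX v_k,\qquad \rho_i:=\|r_i\|_2,\qquad \alpha_i:=-\langle\bX v_i,r_{i-1}/\rho_{i-1}\rangle\quad(i\ge1),
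\]
where $r_{i-1}/\rho_{i-1}$ is read as a fixed unit vector if $\rho_{i-1}=0$. The vectors $\bX v_i$ are independent, so $m\sum_{i=1}^l\alpha_i^2$ has the $\chi^2_l$ distribution. It exceeds $(1+\epsilon_1)l\eta m$ with probability $\exp(-(1+\epsilon_1+o(1))l\eta m/2)$. Hence, w.h.p., every chain of length $d$ satisfies
\begin{equation}\label{prefix}
\sum_{i=1}^l\left(\frac q2+\left(1-\frac q2\right)\frac{\alpha_i^2}\eta\right)\le(1+\epsilon_1)\,l\qquad\text{for }l=1,\dots,d .
\end{equation}

Assume \eqref{rip}, \eqref{crude} and \eqref{prefix}, and let $\|\delta\|_2=1$. Using the blocks of $\delta$, choose a chain with $b_i-\xi\le\hat b_i\le b_i$ and $\|\delta_{T_i}-\hat b_iv_i\|_2\le2\xi$ for $0\le i\le d$. We have
\[
\rho_i^2=\rho_{i-1}^2-2\alpha_i\hat b_i\rho_{i-1}+\hat b_i^2\|\bX v_i\|_2^2,
\]
so Lemma \ref{lem-step} applies at each step. Since $b_1^q\ge b_2^q\ge\cdots$, summation by parts with \eqref{prefix} yields
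\[
\rho_0^q-\rho_d^q\le(1+\epsilon_1)^2\frac q\kappa\,\eta^{1-\frac q2}\sum_{i=1}^db_i^q\le(1+\epsilon_1)^2\frac q\kappa\,\eta^{1-\frac q2}(1+D^q).
\]
By \eqref{shell}, $b_{d+1}^q\le D^q/d$, and thus $\sum_{i>d}b_i\le b_{d+1}^{1-q}D^q\le d^{1-1/q}D$. Therefore \eqref{rip} gives
\[
\rho_0\ge(1-2\sqrt\eta)\|\delta_J\|_2-\xi,\qquad \rho_d\le\|\bX\delta\|_2+4(d+1)\xi+2d^{1-\frac1q}D .
\]
By subadditivity and homogeneity, we conclude that every $\delta\in\R^n$ satisfies
\begin{align*}
(1-2\sqrt\eta)^q\|\delta_J\|_2^q\le{}&\|\bX\delta\|_2^q+\left((1+\epsilon_1)^2\frac q\kappa+2d^{q-1}\eta^{\frac q2-1}\right)N^{\frac q2-1}\|\delta_{J^c}\|_q^q\\
&+\left(4\eta^{1-\frac q2}+\xi^q+(4(d+1)\xi)^q\right)\|\delta\|_2^q .
\end{align*}
Bound $\|\delta\|_2^q$ by \eqref{crude}. Choosing $\epsilon_1$ and $\eta$ small, then $d$ large, and then $\xi$ small, we obtain \eqref{lower}.
\end{proof}

The matching upper bound is a sharp form of the $\ell_q$ quotient property \cite{SY,Woj}. Inequalities of the type in part (i) go back to Gluskin \cite{Gluskin}. The iteration in part (ii) resembles the successive approximation encoder for sparse regression codes \cite{VST}, with the step shortened by the factor $p$.

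\begin{Proposition}\label{prop-upper}
For each fixed $\epsilon>0$, w.h.p., the following statements hold for all $z\in\R^m$.
\begin{enumerate}[{\rm (i)}]
\item $\max_{j\notin J}|\langle\bX_j,z\rangle|\ge(1-\epsilon)\|z\|_2/\sqrt N$.
\item There is a vector $u$ supported on $J^c$ with $\bX u=z$ and $\frac q\kappa N^{\frac q2-1}\|u\|_q^q\le(1+\epsilon)\|z\|_2^q$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Fix small $\epsilon_1,\eta>0$. For a unit vector $w\in\R^m$, the number of $j\notin J$ with $\langle\bX_j,w\rangle\ge(1-\epsilon_1)/\sqrt N$ is binomial with mean $n(m/n)^{(1-\epsilon_1)^2+o(1)}$. This mean divided by $m$ tends to infinity. By Chernoff's bound, w.h.p. the number is at least $B$ for every $w$ in a fixed $(\epsilon_1\sqrt\eta/2)$-net of the sphere of size $\exp(O(m))$. Together with \eqref{rip}, this shows that for every $z$ there is a set $T\subseteq J^c$ of size $B$ for which $v:=B^{-1/2}\mathbf{1}_T$ satisfies
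\[
\langle\bX v,z\rangle\ge(1-2\epsilon_1)\sqrt{B/N}\,\|z\|_2,\qquad \|\bX v\|_2\le1+2\sqrt\eta .
\]
The first inequality proves (i).

For (ii), put $u^1:=p\sqrt{B/N}\,\|z\|_2\,v$ and $\tau:=2p(1-2\epsilon_1)-p^2(1+2\sqrt\eta)^2>0$. Then
\[
\|z-\bX u^1\|_2^2\le\left(1-\frac{\tau B}N\right)\|z\|_2^2,\qquad \|u^1\|_q^q=p^q\frac BN\,N^{1-\frac q2}\|z\|_2^q .
\]
Repeat this step on the successive residuals, and let $u$ be the sum of the increments. Then $\bX u=z$. Since $1-(1-x)^{q/2}\ge qx/2$, summing the geometric series gives
\[
\|u\|_q^q\le\frac{2p^q}{q\tau}N^{1-\frac q2}\|z\|_2^q .
\]
By \eqref{const}, $2p^q/\tau\to\kappa$ as $\epsilon_1,\eta\to0$.
\end{proof}

\section{Sharp Threshold for Random Design}

\noindent We keep the standard Gaussian design and the assumptions \eqref{h-cond} and \eqref{regime}. Let $L\ge0$ be deterministic, possibly depending on $n$, and put
\[
H:=\max\{1,L\}^{p/2}h,\qquad R:=h\sqrt N .
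\]
Thus $H=h$ for coordinatewise minimizers. Throughout this section, we also assume that
\begin{equation}\label{betamin}
\min_{j\in J}|\beta_j^*|/H\to\infty .
\end{equation}
All $o(\cdot)$ and $O(\cdot)$ terms below are uniform over the points considered.

We have $\sqrt s\,h=o(R)$ and $\sigma\le R/2$. Moreover, the following facts hold w.h.p. First, $\|\be\|_2\le R$, and $\mathscr{A}$ and \eqref{noise} hold. Second, $\|\bX_j\|_2=1+o(1)$ for all $j$, so that $L_j^{p/2}h=(1+o(1))H$. Third, Propositions \ref{prop-lower} and \ref{prop-upper} hold with some $\epsilon=o(1)$, by a diagonal argument. Since $R^{2-q}=\kappa\lambda N^{1-q/2}$, inequality \eqref{lower} then reads, in the notation \eqref{QPY},
\begin{equation}\label{lowerR}
(1-o(1))R^{2-q}Y^q\le R^{2-q}Q^q+P .
\end{equation}
One of the two terms on the right is at least half of the left-hand side, and so
\begin{equation}\label{coercive}
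Q^2+P\ge c_q\min\{Y^2,R^{2-q}Y^q\}.
\end{equation}

We say that $\beta$ \emph{misses} an index $j\in J$ if $|\beta_j-\beta_j^*|\ge|\beta_j^*|/2$. For a nonempty set $A\subseteq J$, define
\[
s_A^-:=\frac{H^{2-p}}{h^2}\,\frac{\|\beta_A^*\|_2^2}{\|\beta_A^*\|_\infty^{2-p}},\qquad
s_A^+:=\frac{H^{2-p}}{h^2}\left(\frac{\|\beta_A^*\|_1}{\|\beta_A^*\|_2^q}\right)^{2-p},
\]
and let $s^\pm:=\max_As_A^\pm$. These two effective sparsities are comparable to
\[
W:=\sup_{x>0}\,x^p\,|\{j:|\beta_j^*|\ge x\}|,
\]
the $p$-th power of the weak $\ell_p$ quasi-norm of $\beta^*$, after a rescaling.

\begin{Lemma}\label{lem-eff}
We have $c_qH^{2-p}h^{-2}W\le s^-\le s^+\le C_qH^{2-p}h^{-2}W$. If $|\beta_j^*|=\mu$ for all $j\in J$, then $s_A^-=s_A^+=H^{2-p}h^{-2}\mu^p|A|$.
\end{Lemma}
\begin{proof}
The last claim is a direct computation, and $s_A^-\le s_A^+$ follows from $\|v\|_2^2\le\|v\|_1\|v\|_\infty$. For $v=\beta_A^*$ and $x>0$,
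\[
\|v\|_1\le\frac{\|v\|_2^2}x+\int_0^xWz^{-p}\,dz=\frac{\|v\|_2^2}x+\frac{Wx^{1-p}}{1-p}.
\]
Taking $x^{2-p}=\|v\|_2^2/W$ gives $\|v\|_1\le\frac2qW^{1-q/2}\|v\|_2^q$, which is the upper bound. For the lower bound, put $W^-:=h^2H^{p-2}s^-$. The set $\{j:x\le|\beta_j^*|<2x\}$ has at most $4W^-x^{-p}$ elements. Summing over $x,2x,4x,\dots$ gives $W\le4(1-2^{-p})^{-1}W^-$.
\end{proof}

We next construct a critical point on the true support. The proof combines the primal-dual witness method \cite{LW17,Wainwright} with a leave-one-out argument.

\begin{Lemma}\label{lem-oracle}
W.h.p., there is a critical point $\hat\beta$ with support $J$ such that $\|\hat\beta-\beta^*\|_\infty\le h$ and $\|g(\hat\beta)\|_\infty\le qh/4$.
\end{Lemma}
\begin{proof}
Let $\Omega$ be the box of vectors supported on $J$ with $|\beta_j-\beta_j^*|\le|\beta_j^*|/2$ for $j\in J$. By \eqref{betamin}, the first derivatives of the penalty are $o(h)$ on $\Omega$, and its second derivatives are $o(1)$. So, by \eqref{rip}, $F$ is w.h.p. strongly convex on $\Omega$ with modulus $1/2$. Let $\hat\beta$ minimize $F$ on $\Omega$. For $j\in J$, let $\beta^{(j)}$ minimize $F$ on $\Omega\cap\{\beta_j=\beta_j^*\}$, and for $j\notin J$, put $\beta^{(j)}:=\hat\beta$. In both cases the problem defining $\beta^{(j)}$ does not involve $\bX_j$. With measurable choices, the residual $r^{(j)}:=\bar y-\bX\beta^{(j)}$ is therefore independent of $\bX_j$.

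Under $\mathscr{A}$, the gradient of $F|_\Omega$ at $\beta^*$ has norm $O(\sqrt s\,h)$. Since $F(\beta^{(j)})\le F(\beta^*)$, strong convexity gives $\|\beta^{(j)}-\beta^*\|_2=O(\sqrt s\,h)$. Hence $\|r^{(j)}\|_2\le(1+o(1))\sigma+O(\sqrt s\,h)$ w.h.p. By a Gaussian tail bound, \eqref{h-cond} and \eqref{regime}, w.h.p.,
\[
|g_j(\beta^{(j)})|\le2\|r^{(j)}\|_2\sqrt{\frac{\log n}m}\le\frac{qh}4\qquad\text{for all }j .
\]
For $j\in J$, the optimality conditions of $\hat\beta$ and $\beta^{(j)}$ give
\[
\frac12\|\beta^{(j)}-\hat\beta\|_2^2\le\langle\nabla F|_\Omega(\beta^{(j)})-\nabla F|_\Omega(\hat\beta),\beta^{(j)}-\hat\beta\rangle\le|\partial_jF(\beta^{(j)})|\,|\beta_j^*-\hat\beta_j| .
\]
Thus $|\hat\beta_j-\beta_j^*|\le2|\partial_jF(\beta^{(j)})|\le h$. In particular, $\hat\beta$ lies in the relative interior of $\Omega$. It is therefore critical, and $|g_j(\hat\beta)|=o(h)$ for $j\in J$.
\end{proof}

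The following proposition identifies $\hat\beta$ as the global minimizer and shows that all other stationary points are far from it.

\begin{Proposition}\label{prop-gap}
Fix $M\ge1$. W.h.p., $\hat\beta$ is the unique global minimizer of $F$, and every other $L$-stationary point satisfies $Y\ge MR$ and $F(\beta)\ge F(\beta^*)+R^2$.
\end{Proposition}
\begin{proof}
Let $\beta$ be $L$-stationary. For a fixed $\epsilon\in(0,1/2]$, put $A:=\{j\in J:|\delta_j|>(1-\epsilon)|\beta_j^*|\}$. Then $(1-\epsilon)\|\beta_A^*\|_2\le Y$. By Lemmas \ref{lem-scalar} and \ref{lem-id} and by \eqref{head},
\begin{equation}\label{master}
Q^2+P\le\langle\be,\bX\delta\rangle+\epsilon^{q-1}(\sqrt s\,h)^{2-q}Y^q+(1+o(1))H\|\beta_A^*\|_1 .
\end{equation}

Suppose that $Y\le MR$, and take $\epsilon=1/2$. By \eqref{betamin}, $H\|\beta_A^*\|_1=o(\|\beta_A^*\|_2^2)=o(Y^2)$. Combining \eqref{master} with \eqref{noise} and \eqref{coercive}, we get
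\[
c_qM^{q-2}Y^2\le Q^2+P\le C_q(\sqrt s\,h)^{2-q}Y^q+o(Y^2).
\]
Hence $Y=O(\sqrt s\,h)$ and $P=O(sh^2)=o(R^2)$.

Put $\Delta:=\beta-\hat\beta$ and $\hat g:=g(\hat\beta)$. Since $\hat g-g=\bX^\top\bX\Delta$ and $\Delta_{J^c}=\delta_{J^c}$,
\begin{equation}\label{two-points}
\|\bX\Delta\|_2^2+P=\sum_{j\notin J}\hat g_j\Delta_j+\sum_{j\in J}(\hat g_j-g_j)\Delta_j .
\end{equation}
By Lemma \ref{lem-oracle} and the inequality $h|x|\le x^2/2+\lambda|x|^q$, the first sum is at most $\|\Delta\|_2^2/8+P/4$. In the second sum, $|\hat g_j-g_j|=o(|\Delta_j|)$. Indeed, if $|\Delta_j|\le|\hat\beta_j|/2$, both numbers are derivatives of the penalty, whose second derivative is $o(1)$ between $\hat\beta_j$ and $\beta_j$. Otherwise $|\hat g_j-g_j|\le2H=o(|\Delta_j|)$. Furthermore, \eqref{crude} gives
\[
\|\Delta\|_2^2\le3\|\bX\Delta\|_2^2+C_qP\,(P/R^2)^{\frac2q-1}=3\|\bX\Delta\|_2^2+o(P).
\]
So the right-hand side of \eqref{two-points} is at most half of the left-hand side. Both sides vanish, and $\beta=\hat\beta$.

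Every other $L$-stationary point thus has $Y\ge MR$. For such a point, \eqref{head}, \eqref{noise} and \eqref{coercive} give
\[
F(\beta)-F(\beta^*)\ge\frac14Q^2+\frac12P-2\lambda\|\delta_J\|_q^q\ge(c_q-o(1))R^{2-q}Y^q .
\]
This is at least $R^2$ if $M$ is large, as we may assume. Finally, a global minimizer exists, is $L$-stationary and has value at most $F(\beta^*)$. It must therefore equal $\hat\beta$.
\end{proof}

We now determine which sets of true variables a spurious point can miss. The first of the next two propositions gives a necessary condition, and the second gives a sufficient one.

\begin{Proposition}\label{prop-nec}
Fix $\epsilon>0$. W.h.p., every $L$-stationary point other than $\hat\beta$ misses all indices of some nonempty set $A\subseteq J$ with $s_A^+\ge(1-\epsilon)N$.
\end{Proposition}
\begin{proof}
We may assume that $\epsilon<1/3$. Choose $M$ with $4M^{-q}\le\epsilon$. By Proposition \ref{prop-gap}, the point has $Y\ge MR$. Let $A$ be as in \eqref{master}. We have
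\[
\langle\be,\bX\delta\rangle\le\frac12Q^2+R^2,\qquad R^{2-q}Q^q\le\frac12Q^2+R^2 .
\]
Hence \eqref{lowerR} and \eqref{master}, together with $\sqrt s\,h=o(R)$, give
\[
(1-o(1))R^{2-q}Y^q\le2R^2+(1+o(1))H\|\beta_A^*\|_1 .
\]
Here $2R^2\le\frac\epsilon2R^{2-q}Y^q$ and $Y\ge(1-\epsilon)\|\beta_A^*\|_2$. It follows that $A$ is nonempty and that $H\|\beta_A^*\|_1\ge(1-3\epsilon)R^{2-q}\|\beta_A^*\|_2^q$. Raising this to the power $2-p$ yields $s_A^+\ge(1-3\epsilon)^2N$. Since $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\begin{Proposition}\label{prop-suf}
Let $A\subseteq J$ be deterministic and nonempty. Suppose that either $s_A^-=s^-$ or all nonzero entries of $\beta^*$ have the same magnitude. Put
\[
\vartheta_A:=\left(\frac N{s_A^-}\right)^{1-\frac q2},\qquad \omega_A:=\frac hH\sqrt{\frac{\log|A|}{\log(n/m)}},
\]
and suppose that $\limsup(\vartheta_A+\omega_A)<1$. Then $\|\beta_A^*\|_2/R\to\infty$, and w.h.p. there is an $L$-stationary local minimizer $\beta$ with $\beta_A=0$ and $\|\delta_{J\setminus A}\|_2=o(\|\beta_A^*\|_2)$.
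\end{Proposition}
\begin{proof}
Write $Y_A:=\|\beta_A^*\|_2$ and $\mu_A:=\|\beta_A^*\|_\infty$. By the definition of $s_A^-$,
\begin{equation}\label{theta}
R^{2-q}Y_A^q=\vartheta_A\,\frac{HY_A^2}{\mu_A}.
\end{equation}
Thus $R=o(Y_A)$ by \eqref{betamin}. Put $z:=\bX\beta_A^*+\be$, so that $\|z\|_2=(1+o(1))Y_A$ w.h.p. Let $\beta$ be a global minimizer of $F$ on the subspace $\{\beta_A=0\}$. On this subspace the residual is $r=z-\bX\delta_{A^c}$. We can therefore choose $\beta$, and hence $r$, as a measurable function of $z$ and the columns outside $A$.

The point $\beta$ satisfies \eqref{stat} for all $j\notin A$, even with $L=0$. It is also a local minimizer of $F$ on $\R^n$. Indeed, near $\beta$ a perturbation $v$ supported on $A$ changes the loss by $O(\|v\|_1)$ and adds $\lambda\|v\|_q^q$ to the penalty. It remains to bound $\delta_{J\setminus A}$ and to verify \eqref{stat} on $A$.

\emph{Step 1: the residual and the cost.} By Lemma \ref{lem-scalar}, $|g_j|\le(1+o(1))h$ for $j\notin A$. Proposition \ref{prop-upper}(i) then gives
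\begin{equation}\label{res}
\|r\|_2\le(1+o(1))R,
\end{equation}
and so $Q=\|\be-r\|_2=o(Y_A)$. Let $u$ be given by Proposition \ref{prop-upper}(ii). The point $\beta^*_{A^c}+u$ lies in the subspace and has zero residual. Comparing it with $\beta$, and using \eqref{head}, we obtain
\[
P\le\lambda q\|u\|_q^q+\lambda q\|\delta_{J\setminus A}\|_q^q\le R^{2-q}\big((1+o(1))Y_A^q+o(Y^q)\big).
\]
Now \eqref{lowerR} gives $Y\le(1+o(1))Y_A$. Since $Y^2=Y_A^2+\|\delta_{J\setminus A}\|_2^2$, we conclude that
\begin{equation}\label{cost}
\|\delta_{J\setminus A}\|_2=o(Y_A),\qquad P\le(1+o(1))R^{2-q}Y_A^q .
\end{equation}

\emph{Step 2: the correlation of the residual with $z$.} Let $A'$ be the set of missed indices in $J\setminus A$. By \eqref{cost}, $\|\beta^*_{A'}\|_2=o(Y_A)$. We claim that $\|\beta^*_{A'}\|_1=o(Y_A^2/\mu_A)$. For equal magnitudes, this holds because $\|\beta^*_{A'}\|_1=\|\beta^*_{A'}\|_2^2/\mu_A$. If $s_A^-=s^-$, it holds because Lemma \ref{lem-eff} gives $\|\beta^*_{A'}\|_1\le C_q\|\beta^*_{A'}\|_2^qY_A^{2-q}/\mu_A$.

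Since $\beta$ is critical,
\[
\langle z,r\rangle=\|r\|_2^2+P+\sum_{j\in J\setminus A}g_j\delta_j .
\]
By \eqref{term-b} and \eqref{term-c}, the last sum has absolute value at most $3\lambda\|\delta_J\|_q^q+2h\|\beta^*_{A'}\|_1$. Therefore \eqref{head} and \eqref{theta}--\eqref{cost} yield
\begin{equation}\label{zr}
|\langle z,r\rangle|\le(\vartheta_A+o(1))\frac{HY_A^2}{\mu_A}.
\end{equation}

\emph{Step 3: the omitted columns.} For $j\in A$, Gaussian regression on $z$ gives
\[
\bX_j=\frac{\beta_j^*}{Y_A^2+\sigma^2}\,z+\zeta_j,
\]
where $\zeta_j$ has i.i.d. centered Gaussian entries of variance at most $1/m$ and is independent of $z$ and the columns outside $A$. Conditionally on the latter, $\langle\zeta_j,r\rangle$ is a centered Gaussian variable. By \eqref{res}, its standard deviation is w.h.p. at most $(1+o(1))h/\sqrt{2\log(n/m)}$. A union bound gives $\max_{j\in A}|\langle\zeta_j,r\rangle|\le(\omega_A+o(1))H$ w.h.p. Together with \eqref{zr}, this shows that
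\[
|g_j|=|\langle\bX_j,r\rangle|\le(\vartheta_A+\omega_A+o(1))H\le L_j^{p/2}h\qquad\text{for all }j\in A .
\]
By Lemma \ref{lem-scalar}, \eqref{stat} holds on $A$.
\end{proof}

We are ready for the main theorems. The first allows arbitrary magnitudes. By Lemma \ref{lem-eff}, its two sample sizes differ by a factor that is bounded in terms of $q$ and $\omega$.

\begin{Theorem}\label{thm-general}
Assume \eqref{h-cond}, \eqref{regime} and \eqref{betamin}, and fix $\epsilon\in(0,1)$. W.h.p., the global minimizer $\hat\beta$ of $({\rm RP}_{q,\lambda})$ is unique, has support $J$ and satisfies $\|\hat\beta-\beta^*\|_\infty\le h$. Moreover, the following statements hold.
\begin{enumerate}[{\rm (i)}]
\item If $m\ge(2+\epsilon)\,s^+\log(n/m)$, then w.h.p. $\hat\beta$ is the only $L$-stationary point.
\item If $\omega:=\limsup\omega_J<1$ and $m\le(2-\epsilon)(1-\omega)^{2-p}\,s^-\log(n/m)$, then w.h.p. there is an $L$-stationary local minimizer that vanishes on a set $A\subseteq J$ with $\|\beta_A^*\|_2/(\sigma+\sqrt s\,h)\to\infty$.
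\end{enumerate}
\end{Theorem}
\begin{proof}
The first assertion follows from Lemma \ref{lem-oracle} and Proposition \ref{prop-gap}. In case (i), $s^+\le N/(1+\epsilon/2)$, so Proposition \ref{prop-nec} excludes any other $L$-stationary point. In case (ii), choose $A$ with $s_A^-=s^-$. Then $\vartheta_A\le(1-\epsilon/2)^{1-q/2}(1-\omega)$ and $\omega_A\le\omega_J$, so Proposition \ref{prop-suf} applies.
\end{proof}

For equal magnitudes the two bounds meet, and we also obtain the size of the smallest possible mistake.

\begin{Theorem}\label{thm-flat}
Assume \eqref{h-cond}, \eqref{regime} and \eqref{betamin}, and suppose that $|\beta_j^*|=\mu$ for all $j\in J$. Fix $\epsilon\in(0,1)$ and put
\[
s_0:=\frac m{2\log(n/m)}\left(\frac h\mu\right)^{p}\left(\frac hH\right)^{2-p}.
\]
\begin{enumerate}[{\rm (i)}]
\item W.h.p., every $L$-stationary point other than the global minimizer misses at least $(1-\epsilon)s_0$ true variables.
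\item Let $A\subseteq J$ be deterministic, with $|A|\ge(1+\epsilon)s_0$ and $\omega_A\to0$. Then w.h.p. there is an $L$-stationary local minimizer that vanishes on $A$ and misses only $o(|A|)$ other true variables.
\end{enumerate}
In particular, if $\omega_J\to0$, the probability that the $L$-stationary point is unique tends to $1$ when $s\le(1-\epsilon)s_0$, and to $0$ when $s\ge(1+\epsilon)s_0$.
\end{Theorem}
\begin{proof}
By Lemma \ref{lem-eff}, $s_A^-=s_A^+=N|A|/s_0$. So (i) and (ii) follow from Propositions \ref{prop-nec} and \ref{prop-suf}, respectively. For the last assertion, apply (i) with $\epsilon/2$ and (ii) with $A=J$.
\end{proof}

For coordinatewise minimizers, the equation $s=s_0$ is \eqref{intro-thr}. When the thresholding level is proportional to the noise level, it takes the following form.

\begin{Corollary}\label{cor-snr}
Fix $c,\epsilon\in(0,1)$ and $K\ge9/(q\sqrt{c(1-q)})$. Suppose that $s=n^{o(1)}$, $s\log n=o(m)$ and $m\le n^{1-c}$. Let $\sigma>0$, let the nonzero entries of $\beta^*$ have equal magnitudes, and let ${\rm SNR}=\|\beta^*\|_2^2/\sigma^2\ge1$. Take $h=K\sigma\sqrt{2\log(n/m)/m}$ and put
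\[
m^*:=2s\left(\frac{{\rm SNR}}{K^2}\right)^{1-q}\log\frac nm .
\]
Then w.h.p. the global minimizer has support $J$. If $m\ge(1+\epsilon)m^*$, then w.h.p. it is the only coordinatewise minimizer. If $m\le(1-\epsilon)m^*$, then w.h.p. there is a coordinatewise minimizer whose support is disjoint from $J$.
\end{Corollary}
\begin{proof}
Take $L=0$. The choice of $K$ gives \eqref{h-cond}, and $\omega_J\to0$. Since $h=K\sigma/\sqrt N$, we have $\mu^2/h^2={\rm SNR}\cdot N/(K^2s)\to\infty$, which is \eqref{betamin}. The same formula gives $(s_0/s)^{2-q}=m/m^*$. The conclusions now follow from Theorems \ref{thm-general} and \ref{thm-flat}.
\end{proof}

\begin{Remark}\label{rmk-final}
{\rm (i)} If $\mu$ and $\sigma$ are of the same order, then $m^*$ has order $s^{2-q}\log n$. This lies between the order $s\log n$ that suffices for the global minimizer and the order $s^2\log n$ that \cite[Theorem 1]{LW15} requires for weakly convex penalties when $\mu=\sigma=1$.

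{\rm (ii)} The order of the cone constant \eqref{def-a} is optimal. In Corollary \ref{cor-snr}, let ${\rm SNR}\to\infty$ and $m/m^*\to1/2$, and define $a$ with $H=2h$. Then $a^{2/(2-q)}s$ has order $m/\log n$. By the proof of Corollary \ref{cor-corr}, w.h.p. $X$ satisfies the hypotheses of Theorem \ref{thm-det} with $\phi\ge1/2$ and with $a$ replaced by a small constant multiple of $a$. Nevertheless, some coordinatewise minimizer has squared error at least $\mu^2s$, which is of larger order than $h^2s$.

{\rm (iii)} Convergence of $\ell_q$ algorithms to a global optimum is raised as an open question at the end of \cite{LHLYJ}. Under the condition of Theorem \ref{thm-general}(i), the algorithms of Remark \ref{rmk-alg}(ii) converge to it from every initial point. Under the condition of Theorem \ref{thm-general}(ii), this fails. In both cases, by Proposition \ref{prop-gap}, they converge to it from every initial point with $F(\beta)<F(\beta^*)+R^2$. The threshold therefore marks where a good initialization becomes necessary; it is not a statement of computational hardness.
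\end{Remark}

\begin{Remark}
The results have the following limits. For unequal magnitudes, $s^-$ and $s^+$ may differ, and we do not identify the exact constant. For coordinatewise minimizers, the construction of spurious points gives the exact constant when $\log s=o(\log(n/m))$ and the correct order when $s\le(n/m)^{1-c}$. We do not know whether it can be extended to larger $s$. This restriction does not affect the uniqueness statements. It also disappears when $L\to\infty$ and $m\le n^{1-c}$, which includes the usual proximal gradient stepsize $1/L\asymp m/n$. Finally, we have not determined which initial points lead to a spurious minimizer.
\end{Remark}

\end{document}
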